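# The Ishikawa and extragradient iterations for Lipschitz pseudocontractive mappings in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Ishikawa proved in 1974 that his two-step iteration, with $0\le\alpha_n\le\beta_n\le1$, $\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$, converges for every Lipschitz pseudocontractive self-mapping $T$ of a compact convex set in a Hilbert space. We answer the question whether this theorem extends to arbitrary Banach spaces. Under Ishikawa's conditions alone, $\|x_n-Tx_n\|\to0$ on every bounded closed convex subset of every Banach space. On a compact convex set the iterates converge strongly if the fixed point is unique, or if $\sum\alpha_n\beta_n^2<\infty$; the latter covers the classical choice $\alpha_n=\beta_n=n^{-1/2}$. Without an additional assumption the extension is false: for every $L>1$ we construct an $L$-Lipschitz pseudocontraction of a compact convex set that has a divergent Ishikawa sequence. Under corresponding step size conditions we also treat the extragradient method for Lipschitz accretive operators with a zero, and common fixed points of a nonexpansive mapping and a Lipschitz pseudocontraction on compact convex sets in strictly convex spaces.

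**Keywords** Ishikawa iteration · Extragradient method · Pseudocontractive mapping · Accretive operator · Asymptotic regularity · Fixed point

**Mathematics Subject Classification (2020)** 47J26 · 47H06 · 47H09

## 1 Introduction

Let $X$ be a real Banach space and $C$ a nonempty closed convex subset of $X$. A mapping $A:C\to X$ is accretive if
$$\|x-y\|\le\|x-y+s(Ax-Ay)\|,\qquad\forall x,y\in C,\ s\ge0. \tag{1}$$
In a Hilbert space this is the same as monotonicity. A mapping $T:C\to C$ is pseudocontractive if $I-T$ is accretive. Every nonexpansive mapping is pseudocontractive. The set of fixed points of $T$ is written $F(T)$.

To approximate these fixed points, Ishikawa [10] introduced the scheme
$$\begin{cases}x_0\in C,\\ y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n,\end{cases}\tag{2}$$
where
$$0\le\alpha_n\le\beta_n\le1,\qquad\lim_{n\to\infty}\beta_n=0,\qquad\sum_n\alpha_n\beta_n=\infty.\tag{3}$$

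**Theorem 1** [10] *Let $C$ be a nonempty compact convex subset of a Hilbert space, and let $T:C\to C$ be Lipschitz and pseudocontractive. Under (3), the sequence $\{x_n\}$ given by (2) converges strongly to a fixed point of $T$.*

The predictor $y_n$ is needed, since Chidume and Mutangadura [5] showed that the Mann iteration can fail in this setting. It plays the same role as the predictor in Korpelevich's extragradient method [14]. The two methods meet in the paper of Ceng, Hadjisavvas and Wong [3], which is the starting point of this work. Their hybrid algorithm in Hilbert space is built on the step
$$\begin{cases}y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\\ z_n=(1-a_n-b_n)x_n+a_ny_n+b_nSP_C(x_n-\lambda_nAy_n),\end{cases}$$
where $A$ is monotone and Lipschitz, $S$ is nonexpansive and $P_C$ is the metric projection. With $A=I-T$ they obtain common fixed points of $S$ and a Lipschitz pseudocontraction $T$. Suppose that $C$ is the whole space, $S=I$ and $\gamma_n=1$. Then $z_n$ is the extragradient step when $a_n=0$ and $b_n=1$, and it is the step (2) when $a_n=b_n\lambda_n$.

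The proofs in [3,10,14], and the quantitative analysis of (2) in [15], depend on expanding the square of a Hilbert norm. The problem of extending Theorem 1 to Banach spaces is recorded in [4,6] and, to our knowledge, has remained open. Results in Banach spaces have instead been obtained for other schemes. Chidume and Zegeye [6] proved that $\|x_n-Tx_n\|\to0$ for a scheme with a regularizing term anchored at the initial point, and Körnlein and Kohlenbach [13] gave rates for it. Implicit schemes have also been used; see, for example, [9].

For nonexpansive mappings, on the other hand, Ishikawa [11] showed that the Mann iteration needs no assumption on the norm. The following quantitative form is due to Baillon and Bruck [1] for constant parameters, and to Cominetti, Soto and Vaisman in general.

**Theorem 2** [7] *Let $C$ be a bounded convex subset of a normed space, let $T:C\to C$ be nonexpansive, and let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ with $\alpha_n\in[0,1]$. Then*
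$$\|x_n-Tx_n\|\le\operatorname{diam}(C)\Big(\pi\sum_{j<n}\alpha_j(1-\alpha_j)\Big)^{-1/2}.$$

In this paper we study the unmodified scheme (2) for Lipschitz pseudocontractions in an arbitrary Banach space. Some statements use the additional condition
$$\sum_n\alpha_n\beta_n^2<\infty.\tag{4}$$
Conditions (3) and (4) both hold for $\alpha_n=\beta_n=(n+1)^{-a}$ with $1/3<a\le1/2$. We prove the following.

(i) If $C$ is bounded, then (3) implies $\|x_n-Tx_n\|\to0$. Adding (4) gives the rate $O\big((\sum_{j<n}\alpha_j\beta_j)^{-1/2}\big)$.

(ii) If $C$ is compact and (3) holds, then $\{x_n\}$ converges strongly to a fixed point, provided that (4) holds or the fixed point is unique.

(iii) If $C$ is compact and only (3) holds, then $\{x_n\}$ can diverge, even when the Lipschitz constant is arbitrarily close to $1$.

The space and the parameters in (iii) are specially constructed. We do not decide whether (3) alone gives convergence on compact sets in uniformly convex spaces.

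The positive results use the familiar view of an extragradient step as an approximate resolvent step [17]. Iterates of a single resolvent in general Banach spaces were studied by Reich and Shafrir [19]. Here we need an estimate that is uniform over relaxed resolvents with arbitrary small parameters. We derive it from the two-index inequality of nonlinear semigroup theory [8,12], read as a random walk in the spirit of [7]. The counterexample uses the representation of a number by an indicator function, known from the kinetic formulation of conservation laws [16].

Section 2 collects the tools. Statements (i) and (ii) are proved in Sect. 3, and (iii) in Sect. 4. Section 5 contains applications.

## 2 Preliminaries

We work with the following hypothesis.

**(H)** $K\subset X$ is nonempty, closed and convex, with $\operatorname{diam}K\le D$. The mapping $A:K\to X$ is accretive and $k$-Lipschitz, with $k>0$, and $\|Ax\|\le kD$ on $K$. For every $x\in K$ and $0<\lambda\le\bar\lambda:=1/(50k)$, the equation $w+\lambda Aw=x$ has a solution $w=J_\lambda x\in K$.

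If $C$ is bounded and $T:C\to C$ is an $L$-Lipschitz pseudocontraction, then (H) holds with $K=C$, $A=I-T$, $k=L+1$ and $D=\operatorname{diam}C$. Indeed, $J_\lambda x$ is the fixed point of the contraction $w\mapsto(x+\lambda Tw)/(1+\lambda)$.

By (1), the resolvent $J_\lambda$ is single-valued and nonexpansive. Its fixed points are the zeros of $A$. Applying (1) to $x$ and $J_\lambda x$ gives
$$\|x-J_\lambda x\|=\lambda\|AJ_\lambda x\|\le\lambda\|Ax\|.\tag{5}$$
If $w=J_\lambda x$ and $w'=J_\mu x'$, then (1) with $s=\lambda\mu/(\lambda+\mu)$ gives the inequality used in [12]:
$$\|w-w'\|\le\frac{\mu}{\lambda+\mu}\|x-w'\|+\frac{\lambda}{\lambda+\mu}\|w-x'\|.\tag{6}$$

For a continuous convex function $E$, the derivative at $h$ in the direction $e$ is
$$E'(h;e)=\lim_{t\downarrow0}\frac{E(h+te)-E(h)}t\le E(h+e)-E(h).$$
By convexity of the norm, $T$ is pseudocontractive whenever
$$\|\cdot\|'\big(x-x';\,Tx-Tx'-(x-x')\big)\le0,\qquad\forall x,x'\in C.\tag{7}$$
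We write $a^\pm=\max\{\pm a,0\}$. The next result is needed only in Sect. 5.

**Proposition 3** *Let $K$ be a bounded closed convex subset of a uniformly convex Banach space.*

(i) [2] *If $U:K\to K$ is nonexpansive, $x_n\in K$, $x_n\rightharpoonup q$ and $x_n-Ux_n\to0$, then $Uq=q$.*

(ii) [18] *Suppose that the norm is Fréchet differentiable, and let $j$ be the normalized duality mapping. If $U_n:K\to K$ are nonexpansive and $z_{n+1}=U_nz_n$, then $\lim_n\langle z_n,j(q_1-q_2)\rangle$ exists for all common fixed points $q_1,q_2$ of the $U_n$.*

## 3 The main convergence result

**Theorem 4** *Let $C$ be a nonempty bounded closed convex subset of a real Banach space, and let $T:C\to C$ be Lipschitz and pseudocontractive. Let $\{x_n\}$, $\{y_n\}$ be given by (2), and assume (3). Then:*

(i) *$\|x_n-Tx_n\|\to0$.*

(ii) *If (4) holds, then $\|x_n-Tx_n\|=O\big((\sum_{j<n}\alpha_j\beta_j)^{-1/2}\big)$.*

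(iii) *If $C$ is compact, then $F(T)\neq\emptyset$ and $\operatorname{dist}(x_n,F(T))\to0$. If, in addition, (4) holds or $F(T)$ is a singleton, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same fixed point of $T$.*

*Proof* The first three steps use only (H). In them $\theta_j\in[0,1]$ and $\lambda_j\in(0,\bar\lambda]$ are arbitrary, and
$$U_j=(1-\theta_j)I+\theta_jJ_{\lambda_j},\qquad t_n=\sum_{j<n}\theta_j\lambda_j,\qquad\tau_n=\sum_{j<n}\theta_j\lambda_j^2.$$

**Step 1.** Let $z_0\in K$, $z_{j+1}=U_jz_j$ and $w_j=J_{\lambda_j}z_j$. Suppose that $n<m$, $\tau_n>0$, $s:=t_m-t_n\ge\bar\lambda$, and $\|Aw_j\|\le r$ for $j<m$. We prove that
$$\|z_m-z_n\|\le3\bar\lambda r+\frac{2D(s+\bar\lambda)}{\sqrt{\tau_n}}.\tag{8}$$

Put $M=\sqrt{\tau_n}$. We may assume $s\le M$, since otherwise the right side exceeds $D$. Consider the list $z_0,w_0,z_1,w_1,\dots,z_m$, whose entries are distinguished by their positions. Attach to them the labels
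$$t(z_j)=t_j,\quad t(w_j)=t_j+\lambda_j,\qquad\tau(z_j)=\tau_j,\quad\tau(w_j)=\tau_j+\lambda_j^2.$$
Both labels respect the relation $z_{j+1}=(1-\theta_j)z_j+\theta_jw_j$.

Let $P,Q$ be entries, with $Q$ not later than $z_n$ in the list. Set $Z=t(P)-t(Q)$ and
$$\Phi(P,Q)=3\bar\lambda r+\frac D{M^2}(Z+\bar\lambda)(2M-Z)+\frac D{M^2}\big(M^2+\bar\lambda^2-\tau(Q)\big).$$
We claim that
$$\|P-Q\|\le\Phi(P,Q)\qquad\text{whenever }-\bar\lambda\le Z\le M.\tag{9}$$

In this range the three terms of $\Phi$ are nonnegative. If $Z\ge M-\bar\lambda$, the second is at least $D$. If $Q=z_0$, the third is at least $D$. So (9) holds in these two cases.

Suppose that $Z\le0$. Write $P\in\{z_i,w_i\}$ and $Q\in\{z_j,w_j\}$, with $t(P)=t_i+a$, $t(Q)=t_j+a'$ and $a,a'\in[0,\bar\lambda]$. Then
$$\|P-Q\|\le r(a+a'+|t_i-t_j|)\le r(a+a'+|a-a'|+|Z|)\le3\bar\lambda r,$$
and (9) holds again.

There remains the case $0<Z<M-\bar\lambda$, $Q\ne z_0$, in which also $P\ne z_0$. We use induction on the sum of the positions of $P$ and $Q$. Each replacement below changes $Z$ by at most $\bar\lambda$, so the new pairs stay in the range of (9).

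If one of $P,Q$ is an entry $z_{j+1}$, replace it by $z_j$ and $w_j$, with weights $1-\theta_j$ and $\theta_j$. The norm is convex, while $\Phi$ is concave in $Z$ and affine in $\tau(Q)$. Hence the induction hypothesis gives (9).

If $P=w_i$ and $Q=w_j$, then (6) and the induction hypothesis give
$$\|P-Q\|\le\frac{\lambda_j}{\lambda_i+\lambda_j}\Phi(z_i,w_j)+\frac{\lambda_i}{\lambda_i+\lambda_j}\Phi(w_i,z_j).$$
The two changes of $Z$ are $-\lambda_i$ and $\lambda_j$. With these weights they have mean $0$ and variance $\lambda_i\lambda_j$. The right side therefore equals
$$\Phi(P,Q)+\frac D{M^2}\Big(-\lambda_i\lambda_j+\frac{\lambda_i\lambda_j^2}{\lambda_i+\lambda_j}\Big)\le\Phi(P,Q).$$
This proves (9). Taking $P=z_m$, $Q=z_n$ and using $\bar\lambda^2\le s(s+\bar\lambda)$, we obtain (8).

**Step 2.** For the same sequence we prove that
$$\|Az_n\|\sqrt{\tau_n}\le9D,\qquad\forall n\ge0.\tag{10}$$

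Write $r_j=\|Az_j\|$. Fix $i<n$ with $\tau_i<\tau_n$, and put $r=\max_{i\le j\le n}r_j$. Continue $z_i,\dots,z_n$ by the nine points $z_l'=J_{\bar\lambda}^{\,l}z_n$, $1\le l\le9$. By (5), Step 1 applies to this sequence with $s=9\bar\lambda$, so
$$\|z_9'-z_n\|\le3\bar\lambda r+\frac{20\bar\lambda D}{\sqrt{\tau_n-\tau_i}}.$$
On the other hand, $z_n-z_9'=\bar\lambda\sum_{l=1}^9Az_l'$ and $\|Az_l'-Az_n\|\le kl\bar\lambda r_n$. Thus
$$\|z_9'-z_n\|\ge(9-45k\bar\lambda)\bar\lambda r_n\ge8\bar\lambda r_n.$$
It follows that
$$r_n\le\frac38\max_{i\le j\le n}r_j+\frac{5D}{2\sqrt{\tau_n-\tau_i}}.\tag{11}$$

Suppose that $n$ is the first index violating (10). Since $r_n\le kD$, we have $\tau_n>81/k^2>18\bar\lambda^2$. Let $i$ be the last index with $\tau_i\le\tau_n/2$. Then $\tau_i\ge\tau_n/2-\bar\lambda^2\ge4\tau_n/9$. By the minimality of $n$, $r_j\le\frac32r_n$ for $i\le j\le n$. Now (11) gives
$$r_n\sqrt{\tau_n}\le\frac{16}7\cdot\frac{5\sqrt2}2D\le9D,$$
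a contradiction.

**Step 3.** Let $\{x_n\}\subset K$ satisfy, for some constant $c$,
$$\|x_{n+1}-U_nx_n\|\le c\,\theta_n\lambda_n^3\|Ax_n\|.\tag{12}$$
We prove the following two statements.

(a) For each $\eta>0$ there are $b,W>0$, depending only on $\eta,c,k,D$, such that $\|Ax_n\|\le\eta$ whenever $\tau_n-\tau_m\ge W$ and $\lambda_j\le b$ for $m\le j<n$.

(b) If $\tau_n\to\infty$ and $\sum\theta_n\lambda_n^3<\infty$, then $\|Ax_n\|=O(\tau_n^{-1/2})$.

Compare $x_n$ with $U_{n-1}\cdots U_mx_m$. Since the $U_j$ are nonexpansive, their distance is at most the sum of the errors in (12). By (10),
$$\|Ax_n\|\le\frac{9D}{\sqrt{\tau_n-\tau_m}}+ck\sum_{j=m}^{n-1}\theta_j\lambda_j^3\|Ax_j\|.\tag{13}$$

For (a), increase $m$ until $W\le\tau_n-\tau_m\le W+b^2$. Then the right side of (13) is at most $9D/\sqrt W+ck^2Db(W+b^2)$. It suffices to choose $W$ large and then $b$ small.

For (b), let $m$ be the last index with $\tau_m\le\tau_n/2$. For large $n$ we have $\tau_m\ge\tau_n/4$ and $ck\sum_{j\ge m}\theta_j\lambda_j^3\le1/4$. By (13), the numbers $\rho_j=\|Ax_j\|\sqrt{\tau_j}$ then satisfy
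$$\rho_n\le13D+\tfrac12\max_{j<n}\rho_j.$$
Hence they are bounded.

**Step 4.** We prove (i) and (ii).

Let $T$ be $L$-Lipschitz, $A=I-T$ and $k=L+1$. Steps with $\beta_n=0$ do not move $x_n$ and may be omitted. After dropping finitely many further steps, we have $0<\beta_n\le1/(51k)$. Put
$$\lambda_n=\frac{\beta_n}{1-\beta_n}\le\bar\lambda,\qquad\theta_n=\frac{\alpha_n}{\beta_n},\qquad w_n=J_{\lambda_n}x_n.$$
Then $w_n=(1-\beta_n)x_n+\beta_nTw_n$ and $U_nx_n=(1-\alpha_n)x_n+\alpha_nTw_n$. Therefore, by (5),
$$\|x_{n+1}-U_nx_n\|\le\alpha_nL\|y_n-w_n\|\le\alpha_n\beta_nL^2\|x_n-w_n\|\le L^2\theta_n\lambda_n^3\|Ax_n\|.$$
So (12) holds. Moreover, $\theta_n\lambda_n^2\ge\alpha_n\beta_n$ and $\theta_n\lambda_n^3\le8\alpha_n\beta_n^2$. Thus (b) gives (ii).

By (a), for each $\eta>0$ there are $b,W>0$, depending only on $\eta$, $L$ and $\operatorname{diam}C$, such that
$$\max_{m\le j<n}\beta_j\le b,\quad\sum_{j=m}^{n-1}\alpha_j\beta_j\ge W\quad\Longrightarrow\quad\|x_n-Tx_n\|\le\eta.\tag{14}$$
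This implication uses only $0\le\alpha_j\le\beta_j\le1$. Together with (3), it gives (i).

**Step 5.** We prove (iii).

By compactness and (i), $\{x_n\}$ has cluster points, and all of them are fixed points. This gives the first assertion, and convergence when $F(T)$ is a singleton. If (4) holds, let $q$ be a cluster point. Since $U_nq=q$, (12) gives $\|x_{n+1}-q\|\le\|x_n-q\|+\epsilon_n$ with $\sum\epsilon_n<\infty$. So $\|x_n-q\|$ has a limit, which must be $0$. Finally, $y_n-x_n\to0$. □

## 4 A divergent Ishikawa sequence

If $T$ is nonexpansive, then $\|x_n-q\|$ is nonincreasing for every $q\in F(T)$. In that case Theorem 4(i) gives convergence on compact sets under (3) alone. This is false for every larger Lipschitz constant.

**Theorem 5** *For every $L>1$ there exist a separable real Banach space, a compact convex subset $C$, an $L$-Lipschitz pseudocontraction $T:C\to C$, a point $x_0\in C$ and parameters satisfying (3), for which the sequence $\{x_n\}$ given by (2) does not converge.*

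The example is assembled from blocks. Each block has an output $f$ whose integral along any solution of $\dot x=Tx-x$ is small, but whose weighted sum over the predictors $y_n$ is large. These outputs will push one further coordinate back and forth. Call a pair $(\alpha,\beta)$ admissible if $0<\alpha\le\beta\le1$.

**Lemma 6** *Let $\varepsilon,b\in(0,1)$, and let admissible pairs $(\alpha_n,\beta_n)$, $n<n_0$, be given. There exist a separable Banach space $Y$, a compact convex set $C\subset\{x\in Y:\|x\|\le\varepsilon\}$, mappings $T:C\to C$ and $f:C\to[0,\varepsilon]$, a point $x_0\in C$, and admissible pairs with $\beta_n\le b$ for $n_0\le n<n_1$, such that for all $x,x'\in C$:*

(a) $\|Tx-Tx'\|+|f(x)-f(x')|\le(1+\varepsilon)\|x-x'\|$;

(b) $\|\cdot\|'\big(x-x';Tx-Tx'-(x-x')\big)\le-|f(x)-f(x')|$;

(c) *$f$ vanishes on a neighborhood of $F(T)$ in $C$;*

(d) *the iterates (2) satisfy $\sum_{n=n_0}^{n_1-1}\alpha_nf(y_n)\ge9$.*

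*Proof* The block is a wave traveling around a ring of $N$ sites. Each site carries a linear filter with a nonnegative kernel, and $f$ measures how far the output of the filter overshoots its natural range.

**Step 1.** We define $C$ and $T$.

The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-s}$ on $(0,\infty)$ and satisfy $L_j(0)=1$. Choose an integer $m>2/b$ and set
$$\gamma(s)=\frac{e^{-s}}m\big(L_0(s)+\dots+L_{m-1}(s)\big)^2.$$
Then $\gamma\ge0$, $\int_0^\infty\gamma=1$ and $b\gamma(0)>2$.

Let $d=2m-1$. Let $R$ be the shift on $\mathbb R^d$, given by $Re_j=e_{j+1}$ for $j<d$ and $Re_d=0$. Put $B=I-R$ and $\mathbf 1=B^{-1}e_1=(1,\dots,1)$. The coordinates of $e^{-sB}e_1$ are $e^{-s}s^{j-1}/(j-1)!$. Hence there is a linear functional $\ell$ on $\mathbb R^d$ with
$$\ell e^{-sB}e_1=\gamma(s),\qquad\ell\mathbf 1=1.$$
Note that $\|e^{-sB}\|$ is bounded by $e^{-s}$ times a polynomial in $s$.

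Let $\mathcal V=L^1(-2,2)^d$, with the norm $|v|=\sum_{j=1}^d2^{-j}\|v^j\|_1$. The mappings $R$, $B$ and $\ell$ act pointwise on $\mathcal V$, and $|Rv|\le\frac12|v|$. For $u\in[-2,2]$ let $q(u)\in L^1(-2,2)$ be the indicator function of $\{\xi:\xi<u\}$. Then
$$\|(q(u)-q(u'))^\pm\|_1=(u-u')^\pm.\tag{15}$$

Let $\chi(a)$ be $a$ minus its nearest point in $[-1,2]$. This function is nondecreasing and $1$-Lipschitz, and $\chi(1-a)=-\chi(a)$. Put
$$\sigma(v)=\int_{-2}^2\chi(\ell v(\xi))\,d\xi.$$
Then $\sigma$ is Lipschitz on $\mathcal V$, and $\sigma(q(u)\mathbf 1)=0$.

Let $Y=(\mathbb R\times\mathcal V)^{\mathbb Z/N\mathbb Z}$, where $N\ge3$ is chosen later. Let $C$ consist of all $x=(u_i,v_i)_i$ such that $|u_i|\le2$ and every coordinate of $v_i$ is a nonincreasing function with values in $[0,1]$. The set $C$ is convex, and it is compact by Helly's selection theorem. Writing $[u]$ for the nearest point to $u$ in $[-1,1]$, define
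$$(Tx)_i=\Big(\tfrac12u_{i-1}+\tfrac12[u_i]-\delta\sigma(v_i),\ \ Rv_i+q(u_i)e_1\Big),\qquad f_0(x)=\frac{\varepsilon\delta}{7N}\sum_i|\sigma(v_i)|.$$
The number $\delta>0$ is taken small, in terms of $\gamma$ and $\varepsilon$ only. In particular, $\delta|\sigma(v_i)|\le1/2$ on $C$, so that $T(C)\subset C$ and $f_0\le\varepsilon$. Also, for small $\delta$, $T$ is $2$-Lipschitz for the auxiliary norm $|x|_\infty=\max_i\max\{|u_i|,|v_i|\}$.

At a fixed point of $T$ we have $v_i=q(u_i)\mathbf 1$. Thus $f_0=0$ on $F(T)$.

**Step 2.** We construct a norm for which $T$ and $f_0$ satisfy (a) and (b). In this step $c$ denotes constants depending only on $\gamma$.

The functional
$$M(z)=\int_0^\infty e^{7s/8}\,\|(\ell e^{-sB}z)^-\|_1\,ds$$
is sublinear on $\mathcal V$, and $M(z)\le c|z|$. For $(h_i,z_i)_i\in Y$ put
$$U=\sum_i|h_i|,\qquad V=\sum_i|z_i|,\qquad E=\sum_i\max\{h_i+2\delta M(z_i),\ -h_i+2\delta M(-z_i)\}.$$
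These are seminorms, and $U\le E\le U+c\delta V$. Equip $Y$ with the norm
$$\|\cdot\|=\frac\varepsilon{7N}\big(E+\max\{E,V\}\big).$$
On $C$ we have $V\le4N$ and, for small $\delta$, $E\le3N$. So $C$ lies in the ball of radius $\varepsilon$.

Let $x-x'=(h_i,z_i)_i$ with $x,x'\in C$, and put $\Delta_i=\sigma(v_i)-\sigma(v_i')$. Denote by $U_1,V_1,E_1$ the values of the three seminorms at $Tx-Tx'$. Then
$$U_1\le U+c\delta V,\qquad V_1\le\tfrac12(U+V),\qquad E_1\le E+c\delta\max\{E,V\}.\tag{16}$$
Since also $\sum_i|\Delta_i|\le cV$, property (a) holds for small $\delta$.

For (b), all derivatives are taken at $x-x'$ in the direction $Tx-Tx'-(x-x')$. The $i$th component of this direction is
$$\Big(\tfrac12h_{i-1}-r_ih_i-\delta\Delta_i,\ \ -Bz_i+(q(u_i)-q(u_i'))e_1\Big)$$
for some $r_i\in[\frac12,1]$. Let $\Gamma=\int_0^\infty e^{7s/8}\gamma(s)\,ds$, and require $2\delta\Gamma\le1/4$. We have
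$$M(e^{-tB}z)=e^{-7t/8}\int_t^\infty e^{7s/8}\|(\ell e^{-sB}z)^-\|_1\,ds.$$
By sublinearity and (15), the derivative of $M(z_i)$ is therefore at most
$$-\tfrac78M(z_i)-\|(\ell z_i)^-\|_1+\Gamma h_i^-.$$

Since $\chi$ is nondecreasing and $1$-Lipschitz, $\Delta_i^-\le\|(\ell z_i)^-\|_1$. Also $-\Delta_i=-|\Delta_i|+2\Delta_i^-$. Hence the derivative of $h_i+2\delta M(z_i)$ is at most
$$\tfrac12|h_{i-1}|-\delta|\Delta_i|+\Big(-r_ih_i-\tfrac74\delta M(z_i)+\tfrac14h_i^-\Big).\tag{17}$$

Suppose that $h_i+2\delta M(z_i)$ attains the $i$th maximum in $E$. If $h_i\ge0$, the bracket in (17) is at most $-\frac12|h_i|$. If $h_i<0$, then attaining the maximum forces $\delta M(z_i)\ge|h_i|$, and the bracket is at most $(1-\frac74+\frac14)|h_i|=-\frac12|h_i|$. The second expression in the maximum is handled by exchanging $x$ and $x'$.

The derivative of the $i$th maximum is thus at most $\frac12|h_{i-1}|-\frac12|h_i|-\delta|\Delta_i|$. Summing around the ring gives
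$$E'\le-\delta\sum_i|\Delta_i|.$$
If $V\ge E$, then $V'\le V_1-V\le0$ by (16). So the derivative of $\max\{E,V\}$ is nonpositive, and (b) follows.

**Step 3.** We reduce (d) to a statement about a differential equation.

Define $x_0$ by $u_i^0=\frac12\cos(2\pi i/N)$ and $v_i^0=q(u_i^0)\mathbf 1$. Fix a number $H>0$, to be specified in Step 6, and let $p=H/N$. From now on $N$ is large, and $c$ denotes constants that may depend on all the data, including $H$, but not on $N$.

Starting at $x_{n_0}$, solve
$$\dot x=(1-p)Tx+pTy-x,\qquad y=(1-b)x+bTx.\tag{18}$$
The right side has the form $\Psi x-x$ with $\Psi:C\to C$ Lipschitz, so the solution exists for all positive times and stays in $C$.

For small $h>0$, the pairs $((1-p)h,h)$ and $(ph,b)$ are admissible. Two successive steps of (2) with these pairs make one Euler step of length $h$ for (18), up to an error $O(h^2)$. As $h\to0$, alternating them reproduces the solution uniformly on bounded time intervals. It therefore suffices to show that
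$$\int p\,f_0(y(t))\,dt>10\tag{19}$$
over some bounded interval. Indeed, we then obtain $n_1$ with $\sum_{n=n_0}^{n_1-1}\alpha_nf_0(y_n)\ge10$, and $f=(f_0-1/n_1)^+$ satisfies (a)–(d).

Write $x(t)=(u_i,v_i)_i$ and $y(t)=(\tilde u_i,\tilde v_i)_i$. Then
$$\tilde v_i=v_i-bB(v_i-q(u_i)\mathbf 1),\qquad\dot v_i=-Bv_i+q(u_i)e_1+p\zeta_i,\tag{20}$$
where $\zeta_i=R(\tilde v_i-v_i)+(q(\tilde u_i)-q(u_i))e_1$ takes values in $[-1,1]^d$. By variation of constants,
$$\ell v_i(t)=\ell e^{-tB}v_i(0)+\int_0^t\gamma(s)q(u_i(t-s))\,ds+p\int_0^t\ell e^{-sB}\zeta_i(t-s)\,ds.$$
The middle term takes values in $[0,1]$. Hence there is a time $t_0$, depending only on $\gamma$, after which $\ell v_i(t)$ takes values in $[-1,2]$, so that $\sigma(v_i(t))=0$.

Move the origin of time to $t_0$. We have $|Tx_0-x_0|_\infty\le c/N$, and $T$ is $2$-Lipschitz for this norm. Since $n_0$ and $t_0$ do not depend on $N$,
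$$|x(0)-x_0|_\infty\le c/N,\qquad\sigma(v_i(t))=0\quad(t\ge0).\tag{21}$$

**Step 4.** We derive a priori estimates.

Let $t_*$ be the largest time in $[0,N^2]$ such that $\max_i|u_i|\le1$ on $[0,t_*]$. For vectors indexed by the sites, and for $t\le t_*$, put
$$\|a\|_2^2=\frac1N\sum_i|a_i|^2,\qquad[\![a]\!]_t^2=\int_0^t\|a(s)\|_2^2\,ds.$$
Let $(Ga)_i=\frac12(a_{i-1}-a_i)$. For this norm $G$ is normal, $\|G\|\le1$, $\|I+G\|\le1$, and $\langle Ga,a\rangle=-\|Ga\|_2^2$.

Set $g=Gu$ and $\varphi_i=\sigma(\tilde v_i)$. On $[0,t_*]$, (21) gives $\tilde u=u+bg\in[-1,1]^N$, and hence
$$\dot u=g+p\psi,\qquad\psi=b(g+Gg)-\delta\varphi.\tag{22}$$

Extend $u$ to negative times by $u(t)=u(0)$, and define
$$\bar v_i(t)=\int_0^\infty q(u_i(t-s))\,e^{-sB}e_1\,ds,\qquad\mu_i=|v_i-\bar v_i|,\qquad\rho_i=|\bar v_i-q(u_i)\mathbf 1|.$$
By (15), $\rho_i(t)\le c\int_0^\infty e^{-s/2}|u_i(t-s)-u_i(t)|\,ds$. Minkowski's inequality gives
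$$[\![\rho]\!]_t\le c[\![\dot u]\!]_t\le c[\![g]\!]_t+cp[\![\psi]\!]_t.$$

By (20) and (21), $v_i-\bar v_i$ solves $\dot z=-Bz+p\zeta_i$ with initial value of size at most $c/N$. Also $|\zeta_i|\le\mu_i+\rho_i+|g_i|$. Young's convolution inequality gives
$$[\![\mu]\!]_t\le c/N+cp\big([\![\mu]\!]_t+[\![\rho]\!]_t+[\![g]\!]_t\big).$$

Finally, $\sigma(q(u_i)\mathbf 1)=0$ and (20) give $|\varphi_i|\le c(\mu_i+\rho_i)$. Thus
$$[\![\psi]\!]_t\le[\![g]\!]_t+c\big([\![\mu]\!]_t+[\![\rho]\!]_t\big).$$
Since $p=H/N$, for large $N$ these three inequalities imply
$$[\![\psi]\!]_t\le c\big(1+[\![g]\!]_t\big),\qquad[\![\mu]\!]_t\le\frac cN\big(1+[\![g]\!]_t\big).\tag{23}$$

From $\dot g=Gg+pG\psi$ we get
$$\frac d{dt}\|g\|_2^2\le-2\|Gg\|_2^2+2p\|\psi\|_2\|Gg\|_2\le-\|Gg\|_2^2+p^2\|\psi\|_2^2.$$
By (21) and (23),
$$\|g(t)\|_2^2+[\![Gg]\!]_t^2\le cN^{-2}\big(1+[\![g]\!]_t^2\big).$$
As $t_*\le N^2$, Gronwall's inequality gives $[\![g]\!]_{t_*}\le c$. Dropping the subscript $t_*$, we conclude that
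$$\sup_{t\le t_*}\|g(t)\|_2+[\![Gg]\!]+[\![\dot g]\!]+[\![\mu]\!]+p[\![\psi]\!]\le c/N.\tag{24}$$

**Step 5.** We prove that the overshoot is nearly proportional to the velocity. More precisely, for some $\kappa>0$ depending only on $\gamma$ and $b$,
$$[\![\varphi-\kappa g]\!]\le c/N.\tag{25}$$

Let $\nu$ be the signed measure on $[0,\infty)$ with an atom $b\gamma(0)$ at $0$ and density $\gamma+b\gamma'$. Its total mass is $1$, and
$$\nu([0,r])=\int_0^r\gamma(s)\,ds+b\gamma(r).$$
This function of $r$ is nonnegative, exceeds $2$ near $r=0$, and tends to $1$. Hence
$$\kappa:=\int_0^\infty\chi(\nu([0,r]))\,dr\in(0,\infty).$$

For a Lipschitz function $a:[0,\infty)\to\mathbb R$, put
$$\Sigma(a)=\int_{\mathbb R}\chi\big(\nu\{s:a(s)>\xi\}\big)\,d\xi.$$
By Fubini's theorem, $|\Sigma(a)-\Sigma(\tilde a)|\le\int|a-\tilde a|\,d|\nu|$. For an affine function $a(s)=a_0-g_0s$ we have $\Sigma(a)=\kappa g_0$. For $g_0>0$ this follows from the substitution $\xi=a_0-g_0r$ and $\chi(0)=0$. For $g_0\le0$ we also use $\chi(1-\cdot)=-\chi$.

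If $v_i$ is replaced by $\bar v_i$ in the first formula of (20), then $\ell\tilde v_i$ becomes $\int q(u_i(t-s))\,d\nu(s)$, and $\varphi_i(t)$ becomes $\Sigma(u_i(t-\cdot))$. Therefore
$$|\varphi_i(t)-\kappa g_i(t)|\le c\mu_i(t)+\int|u_i(t-s)-u_i(t)+sg_i(t)|\,d|\nu|(s).\tag{26}$$
Now
$$u(t-s)-u(t)+sg(t)=\int_0^s\big(g(t)-\dot u(t-r)\big)\,dr.$$
Treating $t\ge r$ and $t<r$ separately, we obtain from (22) and (24)
$$[\![g-\dot u(\cdot-r)]\!]\le r[\![\dot g]\!]+p[\![\psi]\!]+\sqrt r\sup_{t\le t_*}\|g(t)\|_2\le\frac{c(1+r)}N.$$
Since $|\nu|$ has an exponentially decaying tail, (26) and Minkowski's inequality give (25).

**Step 6.** We prove (19).

By (22), (24) and (25),
$$\dot u=\vartheta Gu+pe,\qquad\vartheta=1+p(b-\delta\kappa),\qquad[\![e]\!]\le c/N.$$
Here $\vartheta\to1$ as $N\to\infty$. The semigroup $e^{tG}$ is contractive for $\|\cdot\|_2$ and for the maximum norm. Since $\int_0^{t_*}\|e\|_2\,dt\le N[\![e]\!]\le c$, we get
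$$\|u(t)-e^{\vartheta tG}u^0\|_2\le c/N,\qquad t\le t_*.\tag{27}$$
In particular, $\max_i|u_i(t)|\le\frac12+cN^{-1/2}<1$. Hence $t_*=N^2$.

Let $\hat a=N^{-1}\sum_ja_je^{-2\pi\mathrm ij/N}$ be the first Fourier coefficient. Then $\hat u^0=1/4$. The operator $G$ multiplies this coefficient by a number of modulus $\sin(\pi/N)$ and real part $-\sin^2(\pi/N)$. By (27), for large $N$ and $t\le N^2$,
$$|\hat u(t)|\ge\tfrac14e^{-\vartheta\pi^2}-c/N\ge e^{-12},\qquad|\hat g(t)|\ge2e^{-12}/N.$$
Using (25), we obtain
$$\int_0^{N^2}pf_0(y(t))\,dt\ge\frac{H\varepsilon\delta}{7N}\int_0^{N^2}|\hat\varphi(t)|\,dt\ge\frac{H\varepsilon\delta}{7N}\big(2e^{-12}\kappa N-c\big).$$
The numbers $\delta$ and $\kappa$ do not depend on $H$ or $N$. Choose $H$ with $\frac27e^{-12}H\varepsilon\delta\kappa>10$, and then take $N$ large. This gives (19). □

*Proof of Theorem 5*

**Step 1.** We choose the blocks and the parameters by induction.

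Put $n_0=0$ and $b_0=1/2$. Suppose that $b_{m-1}$ and admissible pairs for $n<n_{m-1}$ have been chosen. Apply Lemma 6 to these pairs, with
$$b=b_{m-1},\qquad\varepsilon=\varepsilon_m=\min\Big\{L-1,\ \frac{2^{-m}}{n_{m-1}+1}\Big\}.$$
We obtain $Y_m,C_m,T_m,f_m$, an initial point, and pairs for $n$ in a finite interval $I_m$ starting at $n_{m-1}$. Denote the iterates (2) in this block by $x_n^m,y_n^m$.

By (c) and compactness, there is $\eta>0$ such that $f_m$ vanishes on the segment from $x$ to $T_mx$ whenever $\|x-T_mx\|\le\eta$. Take $b$ and $W$ from (14) for this $\eta$ and $T_m$. Let $b_m=\min\{b,b_{m-1}/2\}$. After $I_m$, append steps with $\alpha_n=\beta_n=b_m$ until their sum of $\alpha_n\beta_n$ is at least $\max\{W,1\}$. Let $n_m$ be the next index.

The resulting parameters satisfy (3). All later $\beta_n$ are at most $b_m$, so (14) gives
$$f_m(x_n^m)=f_m(y_n^m)=0,\qquad\forall n\ge n_m.\tag{28}$$

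**Step 2.** We define $T$ and verify its properties.

Let $X$ be the $\ell^1$-sum of $\mathbb R,Y_1,Y_2,\dots$, and let $C=[0,1]\times\prod_mC_m$. Since $\sum\varepsilon_m\le1$, the convex set $C$ is compact. For $x=(\omega,x^1,x^2,\dots)\in C$ put
$$f_+(x)=\sum_{m\text{ odd}}f_m(x^m),\qquad f_-(x)=\sum_{m\text{ even}}f_m(x^m),$$
$$Tx=\big(\omega+(1-\omega)f_+(x)-\omega f_-(x),\ T_1x^1,\ T_2x^2,\dots\big).$$
As $f_++f_-\le1$, $T$ maps $C$ into itself. For $x,\tilde x\in C$, the first coordinates of $Tx$ and $T\tilde x$ differ by at most
$$|\omega-\tilde\omega|+\sum_m|f_m(x^m)-f_m(\tilde x^m)|.$$
By (a), $T$ is $L$-Lipschitz.

By dominated convergence, the derivative in (7) is the sum of the derivatives in the coordinates. The first coordinate contributes at most $\sum_m|f_m(x^m)-f_m(\tilde x^m)|$. By (b), the remaining coordinates contribute at most the negative of this sum. Hence $T$ is pseudocontractive.

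**Step 3.** We prove that the iterates diverge.

Start from $\omega_0=0$ and the initial points of the blocks. Let $\omega_n$ and $\omega_n'$ be the first coordinates of $x_n$ and $y_n$. From (2), $\omega_n'-\omega_n\ge-f_-(x_n)$, and so
$$\omega_{n+1}-\omega_n\ge\alpha_n(1-\omega_n')f_+(y_n)-f_-(x_n)-f_-(y_n).$$

Let $m$ be odd. By (28), the blocks $j<m$ contribute nothing during $I_m$. The blocks $j>m$ contribute at most $n_m\sum_{j>m}\varepsilon_j\le1/2$ to each of the sums $\sum_{I_m}f_-(x_n)$ and $\sum_{I_m}f_-(y_n)$. If $\omega_n'\le2/3$ throughout $I_m$, then (d) gives
$$1\ge\sum_{n\in I_m}(\omega_{n+1}-\omega_n)\ge\tfrac13\cdot9-1=2,$$
which is impossible.

Thus $\omega_n'>2/3$ for some $n\in I_m$ whenever $m$ is odd. By symmetry, $\omega_n'<1/3$ for some $n\in I_m$ whenever $m$ is even. Since $x_n-y_n\to0$, the sequence $\{x_n\}$ does not converge. □

## 5 Applications

When a fixed point exists and (4) holds, $C$ need not be bounded. The last assertion of the next theorem applies, in particular, to $L^p$ with $1<p<\infty$.

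**Theorem 7** *Let $C$ be a closed convex subset of a real Banach space $X$, and let $T:C\to C$ be Lipschitz and pseudocontractive with $F(T)\ne\emptyset$. Under (3) and (4), the sequence given by (2) is bounded, and*
$$\|x_n-Tx_n\|=O\Big(\big(\textstyle\sum_{j<n}\alpha_j\beta_j\big)^{-1/2}\Big).$$
*If $X$ is finite-dimensional, then $\{x_n\}$ converges to a fixed point. If $X$ is uniformly convex with a Fréchet differentiable norm, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof* The construction of the resolvents and the derivation of (12) in Step 4 of Theorem 4 do not use boundedness. For $q\in F(T)$ and large $n$, they give
$$\|x_{n+1}-q\|\le(1+ck\theta_n\lambda_n^3)\|x_n-q\|.$$
Since $\sum\theta_n\lambda_n^3<\infty$, the sequence lies in a closed ball centered at $q$. Its intersection $K$ with $C$ is invariant under the resolvents, so (H) holds with $D$ equal to twice the radius. Step 3(b) of Theorem 4 gives the rate. In finite dimension, the argument of Step 5 gives convergence.

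In the uniformly convex case, (5) and Proposition 3(i), applied to $J_{\bar\lambda}$, show that all weak cluster points are zeros of $A=I-T$. Let $q_1,q_2$ be two of them. The errors in (12) are summable, so
$$\lim_{m\to\infty}\ \sup_{n>m}\|x_n-U_{n-1}\cdots U_mx_m\|=0.$$
Together with Proposition 3(ii), this shows that $\lim_n\langle x_n,j(q_1-q_2)\rangle$ exists. Hence $\|q_1-q_2\|^2=0$. □

The same argument covers the extragradient method.

**Theorem 8** *Let $X$ be a real Banach space, and let $A:X\to X$ be Lipschitz and accretive with $A^{-1}(0)\ne\emptyset$. Define*
$$\begin{cases}x_0\in X,\\ y_n=x_n-\lambda_nAx_n,\\ x_{n+1}=x_n-\lambda_nAy_n,\end{cases}$$
*where $\lambda_n>0$, $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^3<\infty$. Then $\{x_n\}$ is bounded and $\|Ax_n\|=O\big((\sum_{j<n}\lambda_j^2)^{-1/2}\big)$. The sequence converges to a zero of $A$ if $X$ is finite-dimensional. It converges weakly to a zero of $A$ if $X$ is uniformly convex with a Fréchet differentiable norm.*

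*Proof* Let $A$ be $k$-Lipschitz. For large $n$ we have $\lambda_n\le\bar\lambda$, and $w_n=J_{\lambda_n}x_n$ exists by the contraction principle. Since $w_n=x_n-\lambda_nAw_n$, (5) gives
$$\|x_{n+1}-w_n\|\le k\lambda_n\|y_n-w_n\|\le k^2\lambda_n^2\|x_n-w_n\|\le k^2\lambda_n^3\|Ax_n\|.$$
This is (12) with $\theta_n=1$. The proof of Theorem 7 now applies with $C=X$. □

Finally, we return to the common fixed point problem considered in [3, Sect. 4]. On a compact set it can be solved without an inner product and without projections.

**Theorem 9** *Let $C$ be a compact convex subset of a strictly convex real Banach space. Let $S:C\to C$ be nonexpansive and $T:C\to C$ be Lipschitz and pseudocontractive, with $F(S)\cap F(T)\ne\emptyset$. Define*
$$\begin{cases}x_0\in C,\\ y_n=(1-\beta_n)x_n+\frac{\beta_n}2(Sx_n+Tx_n),\\ x_{n+1}=(1-\alpha_n)x_n+\frac{\alpha_n}2(Sy_n+Ty_n).\end{cases}$$
*Under (3) and (4), the sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $F(S)\cap F(T)$.*

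*Proof* Let $Q=\frac12(S+T)$. For $x,y\in C$ and $s\ge0$,
$$\|(1+s)(x-y)-s(Qx-Qy)\|\ge\big\|(1+s)(x-y)-\tfrac s2(Tx-Ty)\big\|-\tfrac s2\|x-y\|.$$
By (1), the first term on the right is at least $(1+\frac s2)\|x-y\|$. So $Q$ is a Lipschitz pseudocontraction. By Theorem 4, both sequences converge to some $x\in F(Q)$.

Let $q\in F(S)\cap F(T)$. Since $x-Tx=Sx-x$, inequality (1) with $s=1/2$ gives
$$\|x-q\|\le\big\|\tfrac12(x-q)+\tfrac12(Sx-q)\big\|.$$
Also $\|Sx-q\|\le\|x-q\|$. Strict convexity gives $Sx=x$, and then $Tx=x$. □

## References

1. Baillon, J.B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Lecture Notes in Pure and Applied Mathematics, vol. 178, pp. 51–81. Dekker, New York (1996)
2. Browder, F.E.: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Amer. Math. Soc. **74**, 660–665 (1968)
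3. Ceng, L.-C., Hadjisavvas, N., Wong, N.-C.: Strong convergence theorem by a hybrid extragradient-like approximation method for variational inequalities and fixed point problems. J. Glob. Optim. **46**, 635–646 (2010)
4. Chidume, C.E.: Geometric Properties of Banach Spaces and Nonlinear Iterations. Lecture Notes in Mathematics, vol. 1965. Springer, London (2009)
5. Chidume, C.E., Mutangadura, S.A.: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Amer. Math. Soc. **129**, 2359–2363 (2001)
6. Chidume, C.E., Zegeye, H.: Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. Proc. Amer. Math. Soc. **132**, 831–840 (2004)
7. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
8. Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. **93**, 265–298 (1971)
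9. Gürbüz, F.: Weak and strong convergence of an implicit iteration for hemi-contractive semigroups in Banach spaces. arXiv:2606.25799 (2026)
10. Ishikawa, S.: Fixed points by a new iteration method. Proc. Amer. Math. Soc. **44**, 147–150 (1974)
11. Ishikawa, S.: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, 65–71 (1976)
12. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, 640–665 (1975)
13. Körnlein, D., Kohlenbach, U.: Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces. Nonlinear Anal. **74**, 5253–5267 (2011)
14. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
15. Leuştean, L., Radu, V., Sipoş, A.: Quantitative results on the Ishikawa iteration of Lipschitz pseudo-contractions. J. Nonlinear Convex Anal. **17**, 2277–2292 (2016)
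16. Lions, P.-L., Perthame, B., Tadmor, E.: A kinetic formulation of multidimensional scalar conservation laws and related equations. J. Amer. Math. Soc. **7**, 169–191 (1994)
17. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
18. Reich, S.: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. **67**, 274–276 (1979)
19. Reich, S., Shafrir, I.: The asymptotic behavior of firmly nonexpansive mappings. Proc. Amer. Math. Soc. **101**, 246–250 (1987)
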